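\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\sk}{\mathrm{sk}}
\newcommand{\rs}[1]{\langle #1\rangle_i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{\LARGE\bf Hierarchical Plug-and-Play Control of Linear DC Microgrid Clusters without the Unit-Gain Approximation: Line-independent Stability Conditions and Necessity of Gain Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-and-play (PnP) controller of Han et al.\ for clusters of dc microgrids (MGs) has two layers. The primary layer is known to be stabilizing for all line parameters, whereas the leader-based secondary layer was analyzed with the primary loops replaced by unit gains. This paper treats the two layers together. The setting is the linear averaged model with $RL$ lines, resistive and constant-current loads, a connected undirected communication graph, and secondary current controllers with a common ratio of proportional to integral gain. The results are the following.
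\begin{itemize}
\item Each MG has an effective secondary integral gain $\gamma_i$. If the $\gamma_i$ coincide, the primary gains obey the known inequalities, and some further explicit local inequalities hold, then the full closed loop is exponentially stable for all topologies, lines and loads. The theorem of Han et al.\ is the case of zero secondary gains.
\item The matching condition is necessary. If the $\gamma_i$ are positive and not all equal, some resistive lines and loads destabilize the cluster, however small the secondary gains are. When the local inequalities hold with a fixed margin, a relative mismatch $\delta$ is tolerated up to line conductances of order $\delta^{-2}$, and this order is optimal.
\item For identical MGs whose grid-feeding converters use full voltage feedforward, three explicit inequalities are necessary and sufficient for stability on all electrical networks.
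\end{itemize}
The proofs use active and reactive power balances on separate frequency bands and the splitting of a double eigenvalue.
\end{abstract}

\section{Introduction}

A dc microgrid (MG) typically contains a grid-forming converter, which supports the bus voltage from a storage unit, and a grid-feeding converter, which injects the current of a renewable source. When MGs are joined into a cluster, the lines, the loads and the number of members change over time. Controllers should therefore be designed from local data and remain stabilizing on every electrical network.

For grid-forming converters, line-independent plug-and-play (PnP) controllers were obtained in \cite{Tucci}. Han et al.\ \cite{Han} extended them to MGs with both kinds of converters. Their main result \cite[Theorem~2]{Han} states that explicit inequalities on the primary gains make every connected cluster with resistive lines and loads asymptotically stable. The journal version \cite{HanJ} admits ZIP loads under a passivity condition, and \cite{Nahata} covers ZIP loads and dynamic lines for grid-forming units. Decentralized conditions that go beyond passivity are given in \cite{Chevalier,Laib}. In these stability theorems the units interact only through the power lines.

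The controller of \cite{Han} also has a secondary layer, which distributes the references of a leader over a communication graph. It is analyzed in \cite[Section~6]{Han} after replacing each primary loop by a unit gain, and the reduced model is stable for all positive gains. Reduced primary models are also used in \cite{TucciSec}. Results that retain the primary dynamics concern other controllers. The current-sharing scheme of \cite{NahataSec} has a decentralized design, but it feeds the secondary signal directly into the converter command and has no grid-feeding units. Recent analyses rely on time-scale separation \cite{Skaga}, network-wide matrix inequalities \cite{Naj}, or weak communication between areas \cite{Chen}. We know of no result that decides when the two-layer controller of \cite{Han} is line-independent.

The contributions, all for the linear model of Section~\ref{sec:model} under Assumptions~\ref{as:comm} and~\ref{as:gain}, are as follows.
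\begin{enumerate}[(i)]
\item Theorem~2 of \cite{Han} is extended to the complete closed loop, with both secondary controllers active, heterogeneous MGs and $RL$ lines. The additional hypotheses are a matching condition and local inequalities (Theorem~\ref{th:main}). Suitable primary gains meet them for arbitrarily large secondary gains.
\item The matching condition is necessary for line-independent stability (Theorem~\ref{th:nec}). For small secondary gains it is therefore necessary and sufficient. The order of the line conductance at which a small mismatch becomes harmful is determined (Theorem~\ref{th:tol} and Proposition~\ref{pr:sharp}).
\item For identical MGs with full voltage feedforward in the grid-feeding converter, the exact set of line-independent gains is found (Theorem~\ref{th:exact}).
\end{enumerate}

Several tools are borrowed. Combining different conditions on different frequency bands through a homotopy is the approach of \cite{Laib}; see also \cite{Chevalier,Gorbunov}. The homotopy starts from the passivity argument of \cite{HanJ,Nahata} and from low-gain integral control \cite{Davison}. The instability in (ii) is an electrical instance of the Ziegler--Bottema destabilization of circulatory systems by damping \cite{KV}.

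Section~\ref{sec:model} describes the model. Sections~\ref{sec:design}, \ref{sec:match} and~\ref{sec:exact} prove (i), (ii) and (iii). Section~\ref{sec:cases} applies the results to the parameters of \cite{Han}.

\textbf{Notation.} The imaginary unit is $\jj$, the identity matrix is $\Id$, and $u^*$ is the conjugate transpose of $u$. We write $[x]$ or $[x_i]$ for the diagonal matrix with entries $x_i$. For a real square matrix $X$, let $X^{\sk}=(X-X^T)/2$ and $\rs{X}=\frac12\sum_l(|X_{il}|+|X_{li}|)$. Since $2|u_i||u_l|\le|u_i|^2+|u_l|^2$, every complex matrix $X'$ with $|X'_{il}|\le|X_{il}|$ satisfies
\begin{equation}\label{eq:row}
|u^*X'u|\le\sum_i\rs{X}|u_i|^2,\qquad\text{and}\qquad |\Im u^*Xu|\le\sum_i\rs{X^{\sk}}|u_i|^2 .
\end{equation}
We use Hurwitz's theorem in this form: if analytic functions converge locally uniformly to $f\not\equiv0$, each zero of $f$ is a limit of their zeros, counted with multiplicity.

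\section{DC MG Clusters with Primary and Secondary Control}\label{sec:model}

\subsection{Electrical model}

The cluster consists of MGs $i=1,\dots,N$. The superscript $\circ\in\{V,C\}$ refers to the grid-forming ($V$) or the grid-feeding ($C$) converter. With bus voltage $V_i$, filter currents $I_i^\circ$, commands $u_i^\circ$ and line currents $J_{il}=-J_{li}$, the model is
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
C_i\dot V_i&=I_i^V+I_i^C-G_iV_i-I_{Li}-\sum_{l\in\NN_i}J_{il},\\
L_i^\circ\dot I_i^\circ&=-V_i-R_i^\circ I_i^\circ+u_i^\circ,\\
L_{il}\dot J_{il}&=V_i-V_l-R_{il}J_{il}.
\end{aligned}\right.
\end{equation}
Here $C_i,L_i^\circ>0$, the load current $I_{Li}$ is constant, and $\NN_i$ is the set of electrical neighbors of $i$. An \emph{electrical network} is a graph on the MGs, connected or not, together with values $R_{il}>0$, $L_{il}\ge0$ and load conductances $G_i\ge0$. If $L_{il}=0$, the line is resistive as in \cite{Han}, and $J_{il}$ is not a state.

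\subsection{Structure of the hierarchical controller}

Let $c_i>0$ be the capacity of the $i$-th grid-feeding converter. The primary controller of \cite{Han} is
\begin{equation}\label{eq:pri}
\begin{gathered}
u_i^\circ=k_{1,i}^\circ V_i+k_{2,i}^\circ I_i^\circ+k_{3,i}^\circ v_i^\circ,\\
\dot v_i^V=V_{ref,i}^{Pri}+\Delta_i^V-V_i,\qquad
\dot v_i^C=c_i\,(I_{ref,i}^{Pri}+\Delta_i^C)-I_i^C .
\end{gathered}
\end{equation}
Put $a_i^\circ=1-k_{1,i}^\circ$, $r_i^\circ=R_i^\circ-k_{2,i}^\circ$ and $k_i^\circ=k_{3,i}^\circ$. Throughout the paper $r_i^\circ>0$ and $k_i^\circ>0$. The remaining inequalities of \cite[Theorem~2]{Han} are
\begin{equation}\label{eq:han}
a_i^C>0,\qquad L_i^Vk_i^V<a_i^Vr_i^V\qquad(i=1,\dots,N).
\end{equation}

\begin{assum}\label{as:comm}
The communication graph is connected and has weights $w_{il}=w_{li}\ge0$. The gains $g_i\ge0$ of the links to the leader are not all zero.
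\end{assum}

Let $H$ be the Laplacian of this graph plus $[g]$. It is symmetric and positive definite. The secondary controller is
\begin{equation}\label{eq:sec}
\begin{gathered}
e^V=H(V-V_{ref}^{Sec}\one),\qquad e^C=H([c]^{-1}I^C-I_{ref}^{Sec}\one),\\
\dot\xi_i^\circ=e_i^\circ,\qquad \Delta_i^\circ=-p_i^\circ e_i^\circ-q_i^\circ\xi_i^\circ .
\end{gathered}
\end{equation}
All references are constant.

\begin{assum}\label{as:gain}
The gains $p_i^\circ,q_i^\circ$ are nonnegative. In each of the two loops, the $q_i^\circ$ are either all positive or all zero; in the latter case $\xi^\circ$ is removed. Moreover, $(p_i^C,q_i^C)=\nu_i(\beta_p,\beta_q)$ for some $\nu_i>0$ and $\beta_p,\beta_q\ge0$.
\end{assum}

This includes the choice made in \cite{Han}, where the secondary gains do not depend on $i$.

We call the cluster \emph{line-independently stable} if the state matrix $\mathbf A$ of \eqref{eq:plant}, \eqref{eq:pri}, \eqref{eq:sec} is Hurwitz for every electrical network. The closed loop then has a unique equilibrium, which is globally exponentially stable. If the $q_i^\circ$ are positive, $e^V=e^C=0$ there, so that $V_i=V_{ref}^{Sec}$ and $I_i^C=c_iI_{ref}^{Sec}$.

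\subsection{Modal equations of the closed loop}

Define the local quantities
\begin{equation}\label{eq:loc}
\tau_i=\frac{L_i^V}{r_i^V},\quad d_i=\frac{k_i^V}{r_i^V},\quad
\mu_i=\frac{a_i^V}{r_i^V}-\tau_id_i,\quad
\gamma_i=d_iq_i^V,\quad \varepsilon_i=d_i(p_i^V-\tau_iq_i^V).
\end{equation}
The second inequality in \eqref{eq:han} says that $\mu_i>0$. Let $Y_\ell(s)$ be the Laplacian of the electrical graph with weights $1/(R_{il}+sL_{il})$, and set
\begin{equation}\label{eq:Y}
Y(s)=\Big[sC_i+G_i+\frac{d_i}{s}+\frac{\mu_i}{1+\tau_is}\Big]+Y_\ell(s)
+\Big[\frac{\gamma_i}{s^2}+\frac{\varepsilon_i}{s(1+\tau_is)}\Big]H .
\end{equation}
Assumptions~\ref{as:comm} and~\ref{as:gain} are in force from now on.

\begin{lem}\label{le:mode}
Zero is not an eigenvalue of $\mathbf A$. A number $s\ne0$ with $\Re s\ge0$ is an eigenvalue if and only if there are $V,I\in\mathbb C^N$, $V\neq0$, such that
\begin{gather}
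Y(s)V+I=0,\label{eq:A}\\
\Big(L_i^Cs+r_i^C+\frac{k_i^C}{s}\Big)I_i+k_i^Cc_i\Big(\frac{p_i^C}{s}+\frac{q_i^C}{s^2}\Big)(H[c]^{-1}I)_i=a_i^CV_i\quad\text{for all }i.\label{eq:B}
\end{gather}
\end{lem}

\begin{proof}
Set the references and the $I_{Li}$ to zero and consider a constant solution. If the $q_i^V$ are positive, then $HV=0$, so $V=0$, and $\dot v^V=0$ gives $\xi^V=0$. Otherwise $(\Id+[p^V]H)V=0$, and again $V=0$ because $[p^V]H$ has nonnegative eigenvalues. The same argument gives $I^C=0$ and $\xi^C=0$. Then \eqref{eq:plant} yields $J=0$, $I^V=0$ and $v^\circ=0$.

Now consider a solution proportional to $e^{st}$ and put $I=-I^C$. The equations for $J,\xi^\circ,v^\circ$ and $I^V$ determine these variables from $(V,I)$. In particular,
\[
-I_i^V=\frac{a_i^Vs+k_i^V}{s(r_i^V+L_i^Vs)}V_i+\frac{k_i^V(p_i^Vs+q_i^V)}{s^2(r_i^V+L_i^Vs)}(HV)_i .
\]
The two remaining equations are \eqref{eq:A} and \eqref{eq:B}. By \eqref{eq:A}, $V=0$ implies $I=0$.
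\end{proof}

When all $a_i^C$ are positive, \eqref{eq:B} reads $V=Z(s)I$, where
\begin{equation}\label{eq:Z}
\begin{gathered}
Z(s)=\Big[\frac{L_i^Cs+r_i^C+k_i^C/s}{a_i^C}\Big]+\Big(\frac{\beta_p}{s}+\frac{\beta_q}{s^2}\Big)[\rho]\hat H,\\
\rho_i=\frac{\nu_ik_i^Cc_i^2}{a_i^C},\qquad \hat H=[c]^{-1}H[c]^{-1}.
\end{gathered}
\end{equation}

\section{Design of Stabilizing Two-Layer Controllers}\label{sec:design}

\subsection{Local inequalities}

The term $\gamma_i/s^2$ in \eqref{eq:Y} acts as a negative conductance that is unbounded at low frequency. The passivity argument that works for the primary layer is therefore unavailable. We use an active power balance above a frequency $\Omega>0$, common to all MGs, and a reactive power balance below it. The number $\Omega$ enters only the analysis.

Assume \eqref{eq:han} and define
\[
b_i=\frac{\mu_i\Omega^2}{1+\tau_i^2\Omega^2},\qquad
m_i=d_i\max\Big\{q_i^V,\frac{p_i^V}{\tau_i}\Big\},\qquad
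F_i=\frac{a_i^C}{k_i^C-L_i^C\Omega^2},\qquad \psi(x)=\frac{(1+x)^2}{4x}.
\]
For a vector $\theta$ of positive weights, define the margin
\begin{equation}\label{eq:D}
D_i(\theta)=d_i-\max\big\{0,\;(C_i+\psi(\theta_i\rho_i)F_i)\Omega^2-\tau_ib_i\big\}-\theta_i^{-1}\rs{[\theta][\varepsilon]H}.
\end{equation}
The conditions for MG $i$ are
\begin{subequations}\label{eq:C}
\begin{gather}
\rs{[m]H}<b_i,\label{eq:C1}\\
L_i^C\Omega^2<k_i^C,\qquad
\frac{\beta_p}{\Omega}\rs{([\rho]\hat H)^{\sk}}+\frac{\beta_q}{\Omega^2}\rs{[\rho]\hat H}<\frac{r_i^C}{a_i^C},\label{eq:C2}\\
D_i(\one)>0.\label{eq:C3}
\end{gather}
\end{subequations}
They involve only MG $i$ and its communication neighbors, and no line or load.

\subsection{Conditions for stability of the complete closed loop}

For a fixed electrical network, let $\mathbf A(t)$ be the state matrix obtained by multiplying all secondary gains by $t>0$. In this operation $\beta_p,\beta_q$ are scaled and the $\nu_i$ are kept fixed.

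\begin{lem}\label{le:hom}
Let $a_i^C\ge0$ and $\mu_i>0$ for all $i$. If no $\mathbf A(t)$ with $t\in(0,1]$ has an eigenvalue $\jj\omega$ with $\omega>0$, then $\mathbf A=\mathbf A(1)$ is Hurwitz.
\end{lem}

\begin{proof}
Let $\mathbf A_0$ be the state matrix without the secondary layer. For zero secondary gains and $\Re s\ge0$, $s\neq0$, equation \eqref{eq:B} gives $\Re\bar V_iI_i\ge0$. Also $\Re V^*Y(s)V>0$ for $V\ne0$, because $\Re\frac{\mu_i}{1+\tau_is}>0$ and the other terms contribute nonnegatively. Thus \eqref{eq:A} fails, and $\mathbf A_0$ is Hurwitz by Lemma~\ref{le:mode}.

Let $n\in\{0,N,2N\}$ be the number of secondary integrators. With $tq_i^\circ\xi_i^\circ$ as their states, $\mathbf A(t)$ becomes
\[
\begin{bmatrix}\mathbf A_0+t\mathbf A_1&-\mathbf B\\ t[q]\mathbf H\mathbf C&0\end{bmatrix}.
\]
Here $\mathbf A_1$ contains the proportional terms. For the loops that have integrators, $\mathbf B$ injects $\Delta^\circ$, $\mathbf C$ extracts $V$ or $[c]^{-1}I^C$, and $\mathbf H$ is block diagonal with blocks $H$. The primary integrators give $\mathbf C(-\mathbf A_0)^{-1}\mathbf B=\Id$. Taking a Schur complement, we obtain, locally uniformly in $z$,
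\[
t^{-n}\det(tz\Id-\mathbf A(t))\longrightarrow\det(-\mathbf A_0)\det(z\Id+[q]\mathbf H)\qquad(t\to0).
\]
The eigenvalues of $[q]\mathbf H$ are positive. Hence the $n$ eigenvalues of $\mathbf A(t)$ that tend to zero have negative real part for small $t$. The others tend to those of $\mathbf A_0$, so $\mathbf A(t)$ is Hurwitz for small $t$. By the hypothesis and Lemma~\ref{le:mode}, no eigenvalue of this real matrix reaches the imaginary axis as $t$ increases to $1$.
\end{proof}

\begin{prop}\label{pr:high}
If \eqref{eq:han}, \eqref{eq:C1} and \eqref{eq:C2} hold for all $i$, then $\mathbf A$ has no eigenvalue $\jj\omega$ with $\omega\ge\Omega$.
\end{prop}

\begin{proof}
Let $(V,I)$ solve \eqref{eq:A}--\eqref{eq:B} at $s=\jj\omega$. From \eqref{eq:Z},
\[
\Re V^*I=\Re I^*ZI=\sum_i\frac{r_i^C}{a_i^C}|I_i|^2+\frac{\beta_p}{\omega}\Im I^*[\rho]\hat HI-\frac{\beta_q}{\omega^2}\Re I^*[\rho]\hat HI .
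\]
This is nonnegative by \eqref{eq:row} and \eqref{eq:C2}. Next,
\[
\Big|\gamma_i+\frac{\jj\omega\varepsilon_i}{1+\jj\omega\tau_i}\Big|=d_i\frac{|q_i^V+\jj\omega p_i^V|}{|1+\jj\omega\tau_i|}\le m_i,
\qquad \omega^2\Re\frac{\mu_i}{1+\jj\omega\tau_i}\ge b_i .
\]
Multiply \eqref{eq:A} by $\omega^2V^*$ and take real parts. Lines and loads contribute nonnegatively, so \eqref{eq:row} gives $0\ge\sum_i(b_i-\rs{[m]H})|V_i|^2$. By \eqref{eq:C1}, $V=0$.
\end{proof}

\begin{prop}\label{pr:low}
Let \eqref{eq:han} and \eqref{eq:C2} hold for all $i$, and let $0<\omega\le\Omega$. Suppose that some positive vector $\theta$ satisfies, for all $i$,
\begin{equation}\label{eq:low}
\frac1{2\omega}\sum_lw_{il}|\theta_i\gamma_i-\theta_l\gamma_l|+\frac\omega2\sum_{l\in\NN_i}\frac{|\theta_i-\theta_l|}{R_{il}}<\theta_iD_i(\theta).
\end{equation}
Then $\jj\omega$ is not an eigenvalue of $\mathbf A$.
\end{prop}

\begin{proof}
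Let $(V,I)$ solve \eqref{eq:A}--\eqref{eq:B} at $s=\jj\omega$ and put $\sigma_i=\omega\Im(\bar V_iI_i)$. Multiplying \eqref{eq:A} by $V^*[\theta]$ and applying $-\omega\Im$ gives
\begin{equation}\label{eq:bal}
\begin{aligned}
0={}&\sum_i\theta_i\Big(d_i+\frac{\tau_i\mu_i\omega^2}{1+\tau_i^2\omega^2}-C_i\omega^2\Big)|V_i|^2-\sum_i\theta_i\sigma_i-\omega\Im V^*[\theta]Y_\ell V\\
&+\Re V^*\Big[\frac{\theta_i\varepsilon_i}{1+\jj\omega\tau_i}\Big]HV+\frac1\omega\Im V^*[\theta][\gamma]HV .
\end{aligned}
\end{equation}
We bound the terms in turn.

\emph{Grid-feeding converters.} Multiply $V=ZI$ by $I^*[\rho]^{-1}$ and apply $-\omega\Im$. Since $I^*\hat HI$ is real and nonnegative,
\[
\sum_i\frac{\sigma_i}{\rho_i}=\sum_i\frac{k_i^C-L_i^C\omega^2}{\rho_ia_i^C}|I_i|^2+\beta_pI^*\hat HI\ge\sum_i\frac{|I_i|^2}{\rho_iF_i}.
\]
Using $\sigma_i\le\omega|V_i||I_i|$ and maximizing over $|I_i|$, we get
\[
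\sum_i\theta_i\sigma_i\le\sum_i\Big(\big(\theta_i+\rho_i^{-1}\big)\omega|V_i||I_i|-\frac{|I_i|^2}{\rho_iF_i}\Big)
\le\omega^2\sum_i\theta_i\psi(\theta_i\rho_i)F_i|V_i|^2 .
\]
The function $\lambda\mapsto d_i+\tau_i\mu_i\lambda/(1+\tau_i^2\lambda)-(C_i+\psi(\theta_i\rho_i)F_i)\lambda$ is concave, so its minimum on $[0,\Omega^2]$ is attained at an endpoint. The first two terms of \eqref{eq:bal} therefore add up to at least
\[
\sum_i\big(\theta_iD_i(\theta)+\rs{[\theta][\varepsilon]H}\big)|V_i|^2 .
\]

\emph{Lines.} A line with admittance $y=1/(R_{il}+\jj\omega L_{il})$ contributes
\[
y\Big(\frac{\theta_i+\theta_l}2|V_i-V_l|^2+\frac{\theta_i-\theta_l}2\,\overline{(V_i+V_l)}\,(V_i-V_l)\Big)
\]
to $V^*[\theta]Y_\ell V$. We have $\Im y\le0$, $|y|\le1/R_{il}$ and $|V_i+V_l||V_i-V_l|\le|V_i|^2+|V_l|^2$. Hence the third term of \eqref{eq:bal} is at least $-\frac\omega2\sum_i|V_i|^2\sum_{l\in\NN_i}|\theta_i-\theta_l|/R_{il}$.

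\emph{Communication links.} By \eqref{eq:row}, the last two terms of \eqref{eq:bal} add up to at least
\[
-\sum_i\Big(\rs{[\theta][\varepsilon]H}+\frac1{2\omega}\sum_lw_{il}|\theta_i\gamma_i-\theta_l\gamma_l|\Big)|V_i|^2 .
\]
Adding the three bounds and using \eqref{eq:low} shows that $V=0$.
\end{proof}

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:comm} and~\ref{as:gain} and inequalities \eqref{eq:han} hold. Suppose that
\begin{equation}\label{eq:match}
\gamma_i=\frac{k_{3,i}^V\,q_i^V}{R_i^V-k_{2,i}^V}\quad\text{does not depend on }i,
\end{equation}
and that for some $\Omega>0$ every MG satisfies \eqref{eq:C}. Then the cluster is line-independently stable.
\end{thm}

\begin{proof}
Scaling the secondary gains by $t\in(0,1]$ multiplies $m_i,\gamma_i,\varepsilon_i,\beta_p,\beta_q$ by $t$, and so preserves \eqref{eq:C} and \eqref{eq:match}. Proposition~\ref{pr:high} excludes eigenvalues $\jj\omega$ of $\mathbf A(t)$ with $\omega\ge\Omega$. For $\theta=\one$ the left side of \eqref{eq:low} vanishes, so Proposition~\ref{pr:low} excludes $0<\omega\le\Omega$. Lemma~\ref{le:hom} concludes the proof.
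\end{proof}

With zero secondary gains, \eqref{eq:match} is trivial and \eqref{eq:C} holds for all small $\Omega$. Theorem~\ref{th:main} thus contains \cite[Theorem~2]{Han}.

\begin{rmk}\label{rm:design}
The simplest tuning is $q_i^V=\gamma/d_i$, $p_i^V=\tau_iq_i^V$ and $\rho_i=1$. Then \eqref{eq:match} holds, $\varepsilon_i=0$, and \eqref{eq:C} reduces to
\begin{equation}\label{eq:simple}
\begin{aligned}
\gamma\Big(g_i+2\sum_lw_{il}\Big)&<b_i,&\qquad L_i^C\Omega^2&<k_i^C,\\
\beta_q\rs{\hat H}&<\Omega^2r_i^C/a_i^C,&(C_i+F_i)\Omega^2&<d_i+\tau_ib_i .
\end{aligned}
\end{equation}
These inequalities can be met whichever layer is prescribed.
\begin{enumerate}[(a)]
\item Given primary gains satisfying \eqref{eq:han}, choose $\Omega$ small, and then $\gamma,\beta_q>0$ small. The gain $\beta_p$ is free.
\item Given common positive secondary gains of any size, fix $\Omega,d,\nu>0$. Each MG sets $r_i^V=L_i^Vq^V/p^V$, $k_i^V=d\,r_i^V$, $k_i^C>L_i^C\Omega^2$ and $a_i^C=\nu k_i^Cc_i^2$. With $\nu_i=\nu$ this is the tuning above, and \eqref{eq:han} and \eqref{eq:simple} hold once $r_i^C$ and $a_i^V$ are large enough.
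\end{enumerate}
When a MG with the same $\gamma$ is plugged in, only that MG and its communication neighbors have to check \eqref{eq:C}. Unplugging preserves \eqref{eq:C}, and hence stability, as long as Assumption~\ref{as:comm} remains true.
\end{rmk}

\begin{rmk}
Suppose that constant-power loads $P_i/V_i$ are added, that all $q_i^\circ$ are positive and that $V_{ref}^{Sec}>0$. Linearizing at the equilibrium replaces $G_i$ by $G_i-P_i/(V_{ref}^{Sec})^2$. If these numbers are nonnegative, the hypotheses of Theorem~\ref{th:main} give local exponential stability.
\end{rmk}

\section{Role of the Matching Condition}\label{sec:match}

\subsection{Necessity}

On any fixed network, small secondary gains are stabilizing, as the proof of Lemma~\ref{le:hom} shows. Without \eqref{eq:match}, this is never uniform over networks.

\begin{thm}\label{th:nec}
Let Assumptions~\ref{as:comm} and~\ref{as:gain} and inequalities \eqref{eq:han} hold. If the $\gamma_i$ are positive and not all equal, there is an electrical network for which $\mathbf A$ has an eigenvalue with positive real part. It can be chosen with resistive lines, positive load conductances and the topology of the communication graph.
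\end{thm}

\begin{proof}
By connectivity, we can number the MGs so that $w:=w_{12}>0$ and $\gamma_2=(1+\delta)\gamma_1$ with $\delta>0$. Let $K$ and $B$ be the leading $2\times2$ blocks of $[\gamma]H$ and $[d]+[\varepsilon]H$. Put $y_0=\gamma_1w$, $\kappa=w/H_{11}\in(0,1]$ and
\[
E=y_0\begin{bmatrix}0&0\\-1&\kappa\end{bmatrix},\qquad
S=K-\delta E=\begin{bmatrix}\gamma_1H_{11}&-y_0\\-y_0&\gamma_2H_{22}-\kappa\delta y_0\end{bmatrix}.
\]
Since $H_{11},H_{22}\ge w$, the symmetric matrix $S$ has nonnegative row sums. For $\eta>0$, the matrix $S/\eta^2$ is therefore the conductance matrix of a resistive line $(1,2)$ and two loads $G_1,G_2\ge0$. Install these elements and, for the moment, no other line.

For every $2\times2$ matrix $X$,
\begin{equation}\label{eq:det}
\det(X+\delta E)=\det X+\delta y_0(\kappa X_{11}+X_{12}).
\end{equation}
Moreover, $\kappa H_{11}+H_{12}=0$ implies
\begin{equation}\label{eq:SB}
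\kappa S_{11}+S_{12}=0,\qquad \kappa B_{11}+B_{12}=\kappa d_1 .
\end{equation}
In particular $\det S=\det K>0$.

The inverse $Z(s)^{-1}$ is analytic near $s=0$. Indeed, if $\beta_q>0$, then $s^2Z(s)\to\beta_q[\rho]\hat H$. If $\beta_q=0$, then $sZ(s)\to[k_i^C/a_i^C]+\beta_p[\rho]\hat H$. Each limit is $[\rho]$ times a positive definite matrix. By Lemma~\ref{le:mode}, it suffices to find a small zero with $\Re s>0$ of $\det W(s)$, where $W=Y+Z^{-1}$.

The leading $2\times2$ block $W_2$ of $W$ satisfies
\begin{equation}\label{eq:W2}
s^2W_2(s)=\Big(1+\frac{s^2}{\eta^2}\Big)S+\delta E+sB+O(s^2),
\end{equation}
with an analytic remainder that does not depend on $\eta$ or on $G_3,\dots,G_N$. Substitute $s=\eta(\jj+\sqrt\eta\,z)$. Then $s^2W_2=X+\delta E$, where
\[
X=(2\jj\sqrt\eta\,z+\eta z^2)S+\jj\eta B+O(\eta^{3/2})
\]
locally uniformly in $z$. By \eqref{eq:det} and \eqref{eq:SB},
\begin{equation}\label{eq:lim}
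\eta^{-1}\det(s^2W_2)\longrightarrow-4z^2\det K+\jj\,\delta y_0\kappa d_1\qquad(\eta\to0).
\end{equation}
The limit has a zero with argument $\pi/4$. By Hurwitz's theorem, for small $\eta$ the function $\det W_2$ has an isolated zero $s_0$ with $\Re s_0>0$. Fix such an $\eta$.

If $N>2$, set $G_i=1/\vartheta$ for $i\ge3$. As $\vartheta\to0$, $\vartheta^{N-2}\det W\to\det W_2$ uniformly near $s_0$. Hence $\det W$ has a zero with positive real part for small $\vartheta$. Finally, with resistive lines $\mathbf A$ depends continuously on all conductances. The instability therefore survives a small increase of $G_1,G_2$ and the addition of the other lines with small conductances.
\end{proof}

\begin{cor}\label{co:iff}
Let Assumptions~\ref{as:comm} and~\ref{as:gain} and inequalities \eqref{eq:han} hold, with $q_i^V>0$, and multiply all secondary gains by $t>0$. If \eqref{eq:match} holds, the cluster is line-independently stable for all sufficiently small $t$. Otherwise it is line-independently stable for no $t$.
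\end{cor}

\begin{proof}
Choose $\Omega$ so small that $L_i^C\Omega^2<k_i^C$ and $(C_i+\psi(\rho_i)F_i)\Omega^2<d_i$ for all $i$. Then \eqref{eq:C} holds for small $t$. Apply Theorems~\ref{th:main} and~\ref{th:nec}.
\end{proof}

For the common secondary gains of \cite{Han}, condition \eqref{eq:match} says that $k_{3,i}^V/(R_i^V-k_{2,i}^V)$ must be the same in all MGs. The unit-gain model cannot detect this requirement.

\begin{rmk}
The lines alone can cause the instability. Take the communication path $1$--$2$--$3$ with unit weights, $g=(0,0,1)$, $\gamma_1\ne\gamma_2=\gamma_3$, and any fixed loads. Install resistive lines $(1,2)$ and $(2,3)$ with conductances $\gamma_1/\eta^2$ and $\gamma_2/\eta^2$, and let $S/\eta^2$ be their Laplacian. Direct calculation gives
\[
[\gamma]H-S=\begin{bmatrix}0&0&0\\\gamma_1-\gamma_2&\gamma_2-\gamma_1&0\\0&0&\gamma_2\end{bmatrix},\qquad
\det([\gamma]H-S+xS)=\gamma_1\gamma_2^2x^2 .
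\]
With the same substitution, $\eta^{-1}\det(s^2W)\to-4\gamma_1\gamma_2^2z^2+\jj(\gamma_2-\gamma_1)\gamma_2d_1$. This limit again has a zero with $\Re z>0$.
\end{rmk}

\subsection{Tolerance to mismatch}

In practice \eqref{eq:match} holds only approximately. The next result bounds the line conductances that remain admissible.

\begin{thm}\label{th:tol}
Let Assumptions~\ref{as:comm} and~\ref{as:gain}, \eqref{eq:han}, \eqref{eq:C1} and \eqref{eq:C2} hold for all $i$. Suppose that $|\gamma_i/\bar\gamma-1|\le\delta$ for some $\bar\gamma>0$ and $\delta\in(0,\frac12]$, and put $\theta_i=\bar\gamma/\gamma_i$. Let $\bar w,D_0>0$ satisfy $\sum_lw_{il}\le\bar w$ and $\min\{D_i(\one),D_i(\theta)\}\ge D_0$ for all $i$. Then $\mathbf A$ is Hurwitz for every electrical network such that
\begin{equation}\label{eq:tol}
\Lambda:=\max_i\sum_{l\in\NN_i}\frac1{R_{il}}<\frac{D_0^2}{2\bar w\bar\gamma\,\delta^2}.
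\end{equation}
\end{thm}

\begin{proof}
Let $0<\omega\le\Omega$. Since $|\gamma_i-\gamma_l|\le2\bar\gamma\delta$, inequality \eqref{eq:low} holds with the weights $\one$ if $\bar w\bar\gamma\delta/\omega<D_0$. For the weights $\theta$, the first sum in \eqref{eq:low} vanishes and $|\theta_i-\theta_l|/\theta_i=|1-\gamma_i/\gamma_l|\le4\delta$. So \eqref{eq:low} holds with these weights if $2\omega\delta\Lambda<D_0$. By \eqref{eq:tol}, the product of $\bar w\bar\gamma\delta/\omega$ and $2\omega\delta\Lambda$ is less than $D_0^2$, so one of the two cases occurs. Both inequalities \eqref{eq:low} persist when the secondary gains are scaled by $t\le1$. Apply Propositions~\ref{pr:high} and~\ref{pr:low} and Lemma~\ref{le:hom}.
\end{proof}

The bound \eqref{eq:tol} does not involve $N$, the loads or the line inductances. Its exponent is optimal.

\begin{prop}\label{pr:sharp}
Let two MGs satisfy the hypotheses of Theorem~\ref{th:main} with $\gamma_1=\gamma_2>0$, and multiply $q_2^V$ by $1+\delta$. There are $\Lambda_1,\Lambda_2>0$ such that the following holds for all small $\delta>0$. The matrix $\mathbf A$ is Hurwitz whenever $1/R_{12}<\Lambda_1\delta^{-2}$. It has an eigenvalue with positive real part for a resistive line with $1/R_{12}=\Lambda_2\delta^{-2}$ and suitable loads.
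\end{prop}

\begin{proof}
The first claim follows from Theorem~\ref{th:tol} with $\bar\gamma=\gamma_1$, since \eqref{eq:C} is strict and the margins are continuous in $\delta$.

For the second claim, use the network in the proof of Theorem~\ref{th:nec} with $\eta=\eta_0\delta$, and substitute $s=\eta(\jj+\delta z)$ in \eqref{eq:W2}. The remainder there is uniform for bounded $\delta$. Let $S_0,B_0$ be the values of $S,B$ at $\delta=0$. By \eqref{eq:det} and \eqref{eq:SB},
\[
\delta^{-2}\det(s^2W)\longrightarrow f(z):=\det(2\jj zS_0+\jj\eta_0B_0)+\jj\eta_0y_0\kappa d_1\qquad(\delta\to0).
\]
As $\eta_0\to0$, we have $\eta_0^{-1}f(\sqrt{\eta_0}\,z)\to-4z^2\det S_0+\jj y_0\kappa d_1$. We can therefore fix $\eta_0>0$ such that $f$ has a zero with positive real part. Hurwitz's theorem gives the claim with $\Lambda_2=y_0/\eta_0^2$.
\end{proof}

\section{Exact Set of Control Coefficients under Voltage Feedforward}\label{sec:exact}

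The choice $k_{1,i}^C=1$, that is $a_i^C=0$, cancels the effect of the bus voltage on the grid-feeding converter. It lies on the boundary of \eqref{eq:han}. For this choice the auxiliary frequency $\Omega$ can be eliminated.

\begin{thm}\label{th:exact}
Let Assumption~\ref{as:comm} hold, with $r_i^\circ,k_i^\circ>0$ and $a_i^C=0$. Let the secondary gains $p^\circ\ge0$, $q^\circ>0$ and the ratios $\tau_i=\tau$, $d_i=d$ be common to all MGs. Put $h=\lambda_{\max}(H)$. If every MG satisfies
\begin{subequations}\label{eq:E}
\begin{gather}
L_i^Cq^Ch<r_i^C(1+p^Ch),\label{eq:E1}\\
L_i^Vq^Vh\le r_i^V(1+p^Vh),\label{eq:E2}\\
L_i^Vk_i^V(1+p^Vh)+\frac{C_i(r_i^V)^2q^Vh}{1+p^Vh}<a_i^Vr_i^V,\label{eq:E3}
\end{gather}
\end{subequations}
then the cluster is line-independently stable. If the MGs are identical, \eqref{eq:E} is also necessary.
\end{thm}

\begin{proof}
Since $h/(1+p^\circ h)$ is increasing, \eqref{eq:E} remains true when $h$ is replaced by any $h'\in(0,h]$. Put $\alpha_i=a_i^V/r_i^V$, $\chi_1=d(1+p^Vh')$ and $\chi_0=dq^Vh'$. At $h'$, inequalities \eqref{eq:E2} and \eqref{eq:E3} read
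\begin{equation}\label{eq:chi}
\tau\chi_0\le\chi_1,\qquad C_i\chi_0<\chi_1(\alpha_i-\tau\chi_1).
\end{equation}

\emph{Sufficiency.} By \eqref{eq:E3}, $\mu_i>0$, so Lemma~\ref{le:hom} applies. Let $(V,I)$, with $\|V\|=1$, solve \eqref{eq:A}--\eqref{eq:B} at $s=\jj\omega$, $\omega>0$, for the gains scaled by $t\in(0,1]$.

Suppose that $I\ne0$, and let $x$ be the unit vector in the direction of $[c]^{-1}I$. Multiplying \eqref{eq:B} by $s^2\bar x_i/(k_i^Cc_i)$ and summing gives
\[
\Big(\sum_i\frac{L_i^C}{k_i^C}|x_i|^2\Big)s^3+\Big(\sum_i\frac{r_i^C}{k_i^C}|x_i|^2\Big)s^2+(1+p^Ch'')s+q^Ch''=0,
\]
where $h''=t\,x^*Hx\in(0,h]$. This cubic is Hurwitz by \eqref{eq:E1} at $h''$, a contradiction. Hence $I=0$.

Let $h'=tV^*HV$, and let $\bar C,\bar\alpha$ be the averages of $C_i,\alpha_i$ with weights $|V_i|^2$. They satisfy \eqref{eq:chi}, which is affine in $(C_i,\alpha_i)$. The equation $V^*YV=0$ is
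\[
y+\jj\omega\bar C+\frac{\bar\alpha-\chi_0/\omega^2-\jj\chi_1/\omega}{1+\jj\omega\tau}=0,\qquad y=V^*([G]+Y_\ell)V,
\]
with $\Re y\ge0$ and $\Im y\le0$. Write $\lambda=\omega^2$. The real part gives $\lambda\le\lambda_0:=\chi_0/(\bar\alpha-\tau\chi_1)$. The imaginary part gives
\[
\varphi(\lambda):=\bar C\lambda(1+\tau^2\lambda)-\tau\bar\alpha\lambda+\tau\chi_0-\chi_1\ge0 .
\]
But $\varphi$ is convex, and \eqref{eq:chi} yields $\varphi(0)\le0$ and $\varphi(\lambda_0)=(1+\tau^2\lambda_0)(\bar C\lambda_0-\chi_1)<0$. Thus $\varphi<0$ on $(0,\lambda_0]$, a contradiction.

\emph{Necessity.} Drop the index $i$, take no lines and equal loads $G$, and set $h'=h$. The grid-feeding subsystem is autonomous, so $\mathbf A$ is block triangular. Both diagonal blocks decouple along the eigenvectors of $H$. The eigenvalue $h$ contributes the characteristic polynomials
\begin{gather*}
L^Cs^3+r^Cs^2+k^C(1+p^Ch)s+k^Cq^Ch,\\
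\tau Cs^4+(C+\tau G)s^3+(G+\alpha)s^2+\chi_1s+\chi_0 .
\end{gather*}
The cubic is Hurwitz only if \eqref{eq:E1} holds. The quartic is Hurwitz only if
\begin{equation}\label{eq:RH}
(C+\tau G)(G+\alpha)\chi_1-\tau C\chi_1^2-(C+\tau G)^2\chi_0>0 .
\end{equation}
Setting $G=0$ gives \eqref{eq:E3}, and letting $G\to\infty$ gives \eqref{eq:E2}.
\end{proof}

\begin{rmk}\label{rm:strict}
At zero secondary gains, \eqref{eq:E3} becomes the bound $L_i^Vk_i^V<a_i^Vr_i^V$ of \cite{Han}. It therefore measures how much of the primary margin the secondary layer uses. If, for identical MGs, an inequality in \eqref{eq:E} is strictly reversed, then a Hurwitz determinant in the proof is negative for some $G$. This forces a root in the open right half-plane, since polynomials without such roots are limits of Hurwitz polynomials. The instability then persists for connected networks with weak resistive lines and positive loads, and for small $a^C>0$.
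\end{rmk}

\section{Case Studies}\label{sec:cases}

Both cases use identical MGs with equal capacities, unit communication weights, and the filter parameters and primary gains of \cite{Han}, listed in Appendix~\ref{app}.

\subsection{Case 1: Secondary gains accepted by the unit-gain model}

Take the values of \cite{Han}: $(p^V,q^V)=(4,22)$ and $(p^C,q^C)=(3,20)$. Without lines and loads, each eigenvalue $h$ of $H$ contributes the characteristic polynomial $\Pi_V\Pi_C+a^Cs^4(r^V+L^Vs)$, where
\begin{align*}
\Pi_V&=Cs^3(r^V+L^Vs)+a^Vs^2+k^V(1+p^Vh)s+k^Vq^Vh,\\
\Pi_C&=L^Cs^3+r^Cs^2+k^C(1+p^Ch)s+k^Cq^Ch .
\end{align*}
In monic form $s^7+\phi_1s^6+\phi_2s^5+\phi_3s^4+\cdots$, its second Hurwitz determinant is
\[
\phi_1\phi_2-\phi_3\approx(4.507-2.994\,h)\cdot10^7 .
\]
For $N\ge2$ we have $\lambda_{\max}(H)\ge2$, and the determinant is negative at this eigenvalue. As in Remark~\ref{rm:strict}, the cluster is unstable for resistive lines and loads of sufficiently large resistance. This does not conflict with the tests in \cite{Han}, which concern one particular network. It shows that these gains are not line-independent, although \eqref{eq:han} and \eqref{eq:match} hold.

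\subsection{Case 2: Certified secondary gains}

Let each MG have at most two communication neighbors and $g_i\le1$, so that $\rs H\le5$. Keep $(p^C,q^C)=(3,20)$ and take $q^V=12$, $p^V=12\tau\approx0.104$. Normalize $\rho_i=1$ and let $\Omega=42$. After rounding, the four inequalities \eqref{eq:simple} follow from
\begin{align*}
5\gamma=8848&<9098=b,& L^C\Omega^2=31.8&<40.4=k^C,\\
5k^Cq^C/\Omega^2=2.29&<2.90=r^C,&(C+F)\Omega^2=209.9&<226.2=d+\tau b .
\end{align*}
By Theorem~\ref{th:main}, these gains stabilize clusters of any size on every electrical network.

\section{Conclusions}

For the linear model with undirected communication, the line-independent stability theorem of \cite{Han} has been extended from the primary layer to the complete hierarchical controller. The extension rests on local inequalities and on equality of the effective integral gains $\gamma_i$. That equality is necessary, and a small mismatch $\delta$ is harmless up to line conductances of order $\delta^{-2}$. The local inequalities \eqref{eq:C} are in general only sufficient. The exact set of coefficients was obtained for identical MGs with voltage feedforward, and remains open for general heterogeneous clusters.

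\appendix
\section{Parameters Used in the Case Studies}\label{app}

The values are taken from \cite[Appendix~B]{Han}. The bus capacitance is $C=2.2$~mF.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Converter&$L^\circ$ (mH)&$R^\circ$ (ohm)&$k_1^\circ$&$k_2^\circ$&$k_3^\circ$\\
\midrule
Grid-forming&$1.8$&$0.1$&$-0.480$&$-0.108$&$30.673$\\
Grid-feeding&$18$&$0.2$&$-0.01$&$-2.7015$&$40.4018$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
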